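# Classifier-Free Guidance Turns OR into AND

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what classifier-free guidance (CFG) does with an ambiguous prompt, whose conditional distribution is a mixture of several meanings, each supported on its own manifold. A true conditional sample never has two meanings at once. We prove that CFG with the DDIM sampler does produce such samples, with exact scores and at a finite guidance scale $\gamma$. For manifolds of equal dimension that meet cleanly, a crossing captures positive mass if $\gamma\lambda>1$ and none if $\gamma\lambda<1$, where $\lambda$ is an explicit eigenvalue. Any amount of Langevin correction removes this mass. For orthogonal, equally likely meanings, DDIM can realize $m$ of them at once exactly when $m<\gamma$. When two meanings are specified only up to a tolerance $\sigma$, the guidance needed to merge them is of order $1$ for DDIM, $\log\log(1/\sigma)$ for DDPM, and $\log(1/\sigma)$ for the gamma-powered distribution.

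## 1 Introduction

CFG (Ho and Salimans, 2022) runs a diffusion sampler on the score of the gamma-powered distribution
$$p_{t,\gamma}(x|c)\propto p_t(x)^{1-\gamma}\,p_t(x|c)^\gamma .$$
Bradley and Nakkiran (2024) showed that the output of $\mathsf{CFG}_{\mathsf{DDIM}}$, the output of $\mathsf{CFG}_{\mathsf{DDPM}}$, and $p_{0,\gamma}$ are three different distributions. In their first counterexample, the prompt is a real-valued measurement of Gaussian data. All three distributions are then centered Gaussians, with DDIM the sharpest and $p_{0,\gamma}$ the widest. They also identified $\mathsf{CFG}_{\mathsf{DDPM}}$ as a DDIM predictor combined with a Langevin corrector, one member of a family they call predictor-corrector guidance (PCG).

The prompt in that example has one meaning, and the three distributions differ only in spread. What if the prompt has two? The word "bat" asks for an animal *or* a piece of sports equipment. An image can contain both, but essentially no training image does. Text-to-image models nevertheless often draw both (Rassin et al., 2022). Can guidance cause this by itself, in a model that has learned the ambiguity perfectly? And does the corrector matter?

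The answer to both questions is yes.

1. We make the Gaussian counterexample ambiguous by hiding which of $n$ coordinates was measured. Then $\mathsf{CFG}_{\mathsf{DDIM}}$ has a phase transition at each integer $\gamma=2,\dots,n$, and typically realizes $\Theta(\min(n,\gamma))$ meanings at once. For $n=2$ and $\gamma=7.5$, at least 99% of seeds end at the single point that has both meanings (Theorem 1).
2. For meanings with a small tolerance, we find the guidance scale at which each of the three distributions switches from OR to AND. The three scales have different orders of growth (Theorem 2).
3. Our main result gives the threshold for curved manifolds with smooth densities, in any dimension. It also shows that PCG, with a corrector of any positive strength, never ends exactly on a crossing (Theorem 3).

## 2 Preliminaries

We use the variance-exploding process, so $p_t=p_0*\mathcal N(0,tI)$, and likewise for $p_t(\cdot|c)$. The variance-preserving process differs by a rescaling and a time change. Scores are exact, time is continuous, and $\gamma>1$ throughout.

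All our samplers have the following form, with $t$ decreasing to $0$:
$$dx=-\frac{1+K}{2}\,\nabla\log p_{t,\gamma}(x|c)\,dt+\sqrt K\,d\bar w,\qquad K\ge0. \tag{1}$$
The case $K=0$ is $\mathsf{CFG}_{\mathsf{DDIM}}$, and $K=1$ is $\mathsf{CFG}_{\mathsf{DDPM}}$. PCG follows each conditional DDIM step with $K$ Langevin steps on $p_{t,\gamma'}$. Adding the drifts shows that its SDE limit is (1) with $\gamma=(1+K\gamma')/(1+K)$. At $K=1$ this is Bradley and Nakkiran's relation $\gamma'=2\gamma-1$.

The sampler starts at a time $T<\infty$ from any positive density. We write $\hat x$ for its limit as $t\to0$. In Section 3, DDIM and DDPM start from pure noise ($T=\infty$). Their states then have positive densities at all finite $t>0$, so results for finite $T$ apply. The letter $C$ denotes constants that may change from line to line.

## 3 An Ambiguous Prompt

Let $x\sim\mathcal N(0,I_n)$ with $n\ge2$, and let $c=x_J$ for a hidden, uniformly random index $J$. The prompt $c=0$ says "$x_1=0$ or … or $x_n=0$":
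$$p_0(x|c=0)=\frac1n\sum_{j=1}^n\mathcal N(0,\,I-e_je_j^\top).$$
Let $\nu=\#\{j:\hat x_j=0\}$ count the meanings that a sample realizes. A true conditional sample has $\nu=1$ almost surely.

**Theorem 1 (Guidance counts meanings).**

(a) *For every $K>0$, including $\mathsf{CFG}_{\mathsf{DDPM}}$, we have $\nu=1$ almost surely.*

(b) *For $\mathsf{CFG}_{\mathsf{DDIM}}$, $\Pr(\nu=m)>0$ if and only if $1\le m\le n$ and $m<\gamma$.*

(c) *For $\mathsf{CFG}_{\mathsf{DDIM}}$ and integers $1\le m\le\min(n/2,\gamma/8)$, we have $\Pr(\nu\ge m)\ge1-2e^{-m/8}$.*

(d) *For $\mathsf{CFG}_{\mathsf{DDIM}}$ with $n=2$ and $\gamma\ge7.5$, we have $\Pr(\nu=2)\ge\max(0.99,\,1-2e^{-\gamma/2})$.*

In (d), DDIM creates an atom from atomless data, and the two variants of CFG are at total variation distance at least $0.99$.

The effect does not depend on the conditional distribution being singular. Take $n=2$ and a tolerance $\sigma\in(0,1)$. Let $c$ be an ordinary class label with $p(c|x)=\frac12\sum_je^{-\Lambda x_j^2/2}$, where $\Lambda=\sigma^{-2}-1$. Under meaning $j$, coordinate $x_j$ now has standard deviation $\sigma$. (With a single coordinate and $\sigma^2=\frac12$, this is Bradley and Nakkiran's Counterexample 1 up to scale.) We say that both meanings appear on the event
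$$\mathsf{AND}=\{|x_1|\le\sqrt\sigma,\ |x_2|\le\sqrt\sigma\}.$$

**Theorem 2 (Three thresholds).** *Fix $\epsilon\in(0,1)$ and let $\sigma\to0$. In (b) and (c), $\gamma$ may depend on $\sigma$.*

(a) *For $\mathsf{CFG}_{\mathsf{DDIM}}$ with fixed $\gamma$, $\Pr(\mathsf{AND})$ converges to the probability $\Pr(\nu=2)$ of Theorem 1. The limit is positive exactly when $\gamma>2$, and tends to $1$ as $\gamma\to\infty$.*

(b) *For $\mathsf{CFG}_{\mathsf{DDPM}}$,*
$$\Pr(\mathsf{AND})\to\begin{cases}0&\text{if }2\gamma-1\le(1-\epsilon)\log_2\log(1/\sigma),\\ 1&\text{if }2\gamma-1\ge(1+\epsilon)\log_2\log(1/\sigma).\end{cases}$$

(c) *For the gamma-powered distribution $p_{0,\gamma}$,*
$$\Pr(\mathsf{AND})\to\begin{cases}0&\text{if }\gamma\le(1-\epsilon)\log_2(1/\sigma),\\ 1&\text{if }\gamma\ge(1+\epsilon)\log_2(1/\sigma).\end{cases}$$

So over a wide range of scales, both samplers almost always show both meanings, while the distribution that motivates CFG almost never does. We prove Theorem 1 below and Theorem 2 in Appendix A.

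### 3.1 The dynamics

In the example without tolerance, $p_t(x|c)/p_t(x)\propto\sum_j\exp\big(-x_j^2/(2t(1+t))\big)$. Put
$$u=\log(1+1/t),\quad y=\frac{x}{\sqrt{1+t}},\quad z=\frac{y}{\sqrt t},\quad E_j=\frac{z_j^2}{2},\quad \pi_j=\frac{e^{-E_j}}{\sum_ie^{-E_i}}.$$
The time $u$ runs from $0$ to $\infty$, and $\pi_j$ is the posterior probability of meaning $j$. Substituting into (1) gives
$$\mathsf{CFG}_{\mathsf{DDIM}}:\qquad \frac{dy_j}{du}=-\frac\gamma2\pi_jy_j,\qquad \frac{d\log E_j}{du}=1+t-\gamma\pi_j,\qquad y(0)\sim\mathcal N(0,I), \tag{2}$$
$$\mathsf{CFG}_{\mathsf{DDPM}}:\qquad dz_j=\left(\tfrac12-\gamma\pi_j\right)z_j\,du+dW_j,\qquad z(0)=0. \tag{3}$$

Equation (2) shows the mechanism. The meanings share a total contraction rate $\gamma$, and at small $t$ each needs rate $1$ to keep up with the shrinking noise level.

### 3.2 Proof of Theorem 1

Part (a) and the "if" half of (b) follow from Theorem 3 below, since $\lambda=1/m$ where exactly $m$ of the hyperplanes meet.

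For the rest, label the coordinates so that $0<|y_1(0)|<\dots<|y_n(0)|$. By (2), each $|y_j|$ decreases. Also
$$\frac{d}{du}\log(y_i^2/y_j^2)=\gamma(\pi_j-\pi_i),$$
so the order is preserved and $E_i/E_j$ increases for $i>j$.

*Part (b), "only if".* The product $\prod_j|y_j|$ decays like $e^{-\gamma u/2}$, so $\nu\ge1$.

Now take an index $m\ge\gamma$, so $m\ge2$. Since $\pi_m\le1/m$, the quantity $E_m$ increases. Moreover $E_m-E_1\ge\kappa E_m$ with $\kappa=1-y_1(0)^2/y_m(0)^2>0$. Hence
$$\pi_m\le\frac1{m-1+e^{\kappa E_m}}.$$
For $u\ge1$ this keeps $\gamma\pi_m$ below a constant smaller than $1$, so $E_m$ grows exponentially. The same bound then gives $\int\pi_m\,du<\infty$. Thus $y_m$ has a nonzero limit, and $\nu<m$.

*Part (c).* Let $Q=\sum_{i>m}\exp(-y_i(0)^2/y_m(0)^2)$. Suppose that $|y_m(0)|\le1$ and $Q\le0.9m$. We have $E_m=0$ at $u=0$. At a first time with $E_m=1$, we would have $t=y_m^2/2\le\frac12$ and
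$$\gamma\pi_m\ge\frac{8m}{e(m+Q)}>\frac32 .$$
By (2), $E_m$ would be strictly decreasing at that time, which is impossible. So $E_m<1$ forever, $y_m\to0$, and $\nu\ge m$.

It remains to bound the two failure probabilities. Let $F$ be the distribution function of $|\mathcal N(0,1)|$. Since $F(1)>0.68$ and $m\le n/2$, Hoeffding's inequality gives
$$\Pr(|y_m(0)|>1)\le e^{-2n(0.18)^2}\le e^{-m/8}.$$

Since $F$ is concave, $|y_i(0)/y_m(0)|\ge F(|y_i(0)|)/F(|y_m(0)|)$ for $i>m$. The latter ratios are jointly distributed as $\Gamma_i/\Gamma_m$, where the $\Gamma_i$ are the arrival times of a unit Poisson process. The exponential formula for that process gives
$$\mathbb E e^Q\le\mathbb E\exp\Big(\Gamma_m\int_1^\infty\big(e^{e^{-v^2}}-1\big)dv\Big)\le\mathbb Ee^{\Gamma_m/5}=(5/4)^m .$$
Therefore $\Pr(Q>0.9m)\le e^{-m/8}$.

*Part (d).* Let $\beta=\gamma/(1+e)\ge2$. While $E_1,E_2\le1$ we have $\gamma\pi_j\ge\beta$, and so
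$$E_j\le\tfrac12y_j(0)^2(e^u-1)e^{-\beta u}\le\frac{y_j(0)^2}{2\beta}\Big(1-\frac1\beta\Big)^{\beta-1}\le\frac{y_j(0)^2}{4\beta}.$$
Thus $\nu=2$ whenever $y_j(0)^2<4\beta$ for both $j$. Each condition fails with probability at most $\min(0.005,e^{-2\beta})$, and $2\beta>\gamma/2$. ∎

## 4 CFG at a Crossing

The proof above used straight, orthogonal hyperplanes with equal weights. We now remove these restrictions.

### 4.1 The threshold

We work in $\mathbb R^d$ under three assumptions.

- **(A1)** The density $p_0$ is smooth and positive, and $p_0(\cdot|c)=\sum_{j=1}^nf_j\,\mathrm{vol}_{M_j}$. The *sheets* $M_j$ are smooth, properly embedded submanifolds without boundary, of common codimension $k\ge1$. Each $f_j$ is smooth and positive.
- **(A2)** The sheets meet cleanly: each intersection $\bigcap_{j\in I}M_j$ is a submanifold with tangent spaces $\bigcap_{j\in I}T_aM_j$. No two sheets have the same tangent space at a common point.
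- **(A3)** Outside some fixed ball, $x\cdot\nabla\log p_{t,\gamma}(x|c)\le C|x|^2$ for all $0<t\le T$.

Assumption (A3) only prevents escape to infinity. It holds in the example of Theorem 1. It also holds whenever the sheets are compact and $|\nabla\log p_t(x)|\le C(1+|x|)$.

For $a\in\bigcup_jM_j$, let $I(a)=\{j:a\in M_j\}$, and let $N_j(a)$ be the orthogonal projection onto the normal space of $M_j$ at $a$. Define
$$w_j(a)=\frac{f_j(a)}{\sum_{i\in I(a)}f_i(a)},\qquad \bar N(a)=\sum_{j\in I(a)}w_j(a)N_j(a).$$
Let $\lambda(a)$ be the **smallest nonzero eigenvalue** of $\bar N(a)$.

**Theorem 3 (When OR becomes AND).** *Assume (A1)–(A3). For every $K\ge0$, the sampler converges almost surely to a point $\hat x\in\bigcup_jM_j$. Moreover:*

(a) *If $K=0$ and $\gamma\lambda(a)>1$, then $\Pr\big(\hat x\in O,\ I(\hat x)=I(a)\big)>0$ for every neighborhood $O$ of $a$.*

(b) *If $K=0$, then $\Pr\big(\gamma\lambda(\hat x)<1\big)=0$.*

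(c) *If $K>0$, then $\hat x$ lies on exactly one sheet almost surely.*

The threshold depends on neither the curvature nor the unconditional distribution. If the normal spaces are orthogonal, then $\lambda=\min_jw_j$. For instance, two meanings with local shares of 90% and 10% begin to appear together at $\gamma=10$. For two equally weighted hypersurfaces meeting at an angle $\theta\le\pi/2$, the threshold is $\gamma=1/\sin^2(\theta/2)$.

### 4.2 Zooming in at the noise scale

Put $s=-\log t$, $r=\sqrt t=e^{-s/2}$ and $G=(1+K)\gamma>1$. Then (1) becomes
$$dx=\Big(\frac G2\,rg+r^2v\Big)ds+\sqrt K\,r\,dW, \tag{4}$$
where
$$g=r\nabla\log p_t(x|c),\qquad v=\tfrac12(1+K)(1-\gamma)\nabla\log p_t(x).$$
Seen at scale $r$ around a point $a$, the sheets look flat, and the conditional log-density is approximately
$$L_a(z)=\log\sum_{j\in I(a)}w_j(a)\,e^{-|N_j(a)z|^2/2}$$
up to a constant. The next two lemmas justify this picture. Their proofs are in Appendix B.

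**Lemma 4 (Local form).** *The function $v$ is smooth in $(x,r)$ through $r=0$. Fix $a_0\in\bigcup_jM_j$, and put $I=I(a_0)$ and $\delta_j=\operatorname{dist}(\cdot,M_j)$. On a small ball $O$ around $a_0$ that meets no other sheet,*
$$p_t(x|c)=(2\pi r^2)^{-k/2}\sum_{j\in I}A_j(x,r)\,e^{-\delta_j(x)^2/2r^2}. \tag{5}$$
*Here $\delta_j^2$ is smooth, $A_j$ is smooth and positive through $r=0$, and $A_j(\cdot,0)=f_j$ on $M_j$.*

*Let $S=O\cap\bigcap_{j\in I}M_j$. For $a\in S$ and $x=a+rz\in O$, the function $g$ is smooth in $(a,z,r)$ through $r=0$, and*
$$|g-\nabla L_a(z)|\le Cr(1+|z|)^4. \tag{6}$$

**Lemma 5 (Samples converge at the noise scale).** *For every $K\ge0$, almost surely $x_s$ converges to some $\hat x\in\bigcup_jM_j$. The rescaled path $z_s=(x_s-\hat x)/r$ satisfies $|z_s|^2=O(s)$ and $\liminf_{s\to\infty}|z_s|<\infty$.*

For $K=0$, the coordinate $z=(x-a)/r$ obeys
$$z'=\tfrac12z+\tfrac\gamma2g+rv=\tfrac12\nabla U_a(z)+O\big(r(1+|z|)^4\big),\qquad U_a(z)=\tfrac12|z|^2+\gamma L_a(z). \tag{7}$$
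So DDIM is asymptotically gradient ascent on $U_a$. Transversally to the crossing, the origin becomes a local maximum once $\gamma\lambda(a)>1$. It is not a global maximum, because $U_a$ grows along each sheet. A deterministic sampler can be trapped there, while a noisy one eventually leaves.

### 4.3 Above the threshold

*Proof of Theorem 3(a).* Suppose $\gamma\lambda(a_0)>1$. By (A2), $\ker\bar N(a)=T_aS$ has constant dimension near $a_0$, so $\lambda$ is continuous on $S$. Shrink $O$ and choose $\eta>0$ so that $\gamma e^{-\eta^2/2}\lambda\ge1+\eta$ on $S$.

For $x$ near $a_0$, let $a$ be the nearest point of $S$, and put $\zeta=(x-a)/r$. Then $\zeta\perp T_aS$. If $|\zeta|\le\eta$, each posterior weight in $\nabla L_a(\zeta)$ is at least $e^{-\eta^2/2}w_j(a)$, so
$$\zeta\cdot\nabla L_a(\zeta)\le-e^{-\eta^2/2}\lambda(a)|\zeta|^2 .$$
The gradient of $\operatorname{dist}(x,S)^2$ is $2(x-a)$. Hence (4) and (6) give
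$$\frac{d}{ds}|\zeta|^2=|\zeta|^2+\gamma\,\zeta\cdot g+2r\,\zeta\cdot v\le-\eta|\zeta|^2+Cr .$$
For large $s$ this is negative at $|\zeta|=\eta$. Also, while $|\zeta|\le\eta$ we have $|x'|\le Cr$, so the total displacement after time $s_1$ is at most $Ce^{-s_1/2}$.

Take $s_1$ large. Every trajectory with $|x_{s_1}-a_0|<\eta e^{-s_1/2}$ then keeps $|\zeta|\le\eta$ forever and converges to a point of $S$ close to $a_0$. The flow up to time $s_1$ is a diffeomorphism (Appendix B), so this open set of states has positive probability. ∎

### 4.4 Below the threshold

Instability of the origin is not enough here, since a trajectory might approach the crossing in some other way. We show that almost every trajectory settles at a critical point of $U_{\hat x}$, and that below the threshold *every* critical point is unstable.

*Proof of Theorem 3(b).*

**Step 1: $z_s$ converges.** Fix a trajectory as in Lemma 5, and let $U=U_{\hat x}$. For large $s$, the error in (7) is at most $\omega=Ce^{-s/3}$. The function $\Phi=U(z_s)-\frac32\omega^2$ satisfies
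$$\Phi'\ge\tfrac12|\nabla U|^2-\omega|\nabla U|+\omega^2\ge\tfrac1{10}(|\nabla U|+\omega)^2 .$$
By Lemma 5, $z_s$ has a finite accumulation point $z_*$. Therefore $\Delta=U(z_*)-\Phi$ is positive and decreases to $0$.

Since $U$ is real-analytic, the inequality of Łojasiewicz (1963) provides $\theta\in[\frac12,1)$ with $|U(z)-U(z_*)|^\theta\le C|\nabla U(z)|$ on a ball around $z_*$. While $z_s$ is in this ball, $\Delta^\theta\le C(|\nabla U|+\omega)$, and so
$$|z'|\le|\nabla U|+\omega\le-C\,(\Delta^{1-\theta})' .$$
Start at a time when both $|z_s-z_*|$ and $\Delta$ are small. The remaining path is then too short to leave the ball, so it has finite length and converges to $z_*$. Finally, $\int|\nabla U|^2ds<\infty$ forces $\nabla U(z_*)=0$.

**Step 2: every critical point is unstable.** Let $a\in S$ satisfy $\gamma\lambda(a)<1$, and let $z_*$ be a critical point of $U_a$. With probabilities $\pi_j\propto w_je^{-|N_jz_*|^2/2}$, we have
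$$z_*=\gamma\sum_j\pi_jN_jz_*,\qquad H:=\nabla^2U_a(z_*)=I_d-\gamma\sum_j\pi_jN_j+\gamma\operatorname{Cov}_\pi(N_jz_*).$$
So $H$ is the identity on $T_aS$, the vector $z_*$ is orthogonal to $T_aS$, and
$$z_*^\top Hz_*=\gamma\operatorname{Var}_\pi\big(|N_jz_*|^2\big).$$
If this variance is positive, $H$ has a positive eigenvalue on $(T_aS)^\perp$. If it is zero, then $\pi=w$ and $H\succeq I_d-\gamma\bar N(a)$. The same conclusion then follows from $\gamma\lambda(a)<1$. In both cases $H$ has at least $\dim S+1$ positive eigenvalues.

**Step 3: counting dimensions.** Adjoin the equations $a'=0$ and $r'=-r/2$ to (7). By Lemma 4, this is a smooth autonomous system on $S\times\mathbb R^d\times\mathbb R$ near $r=0$. At an equilibrium $(a,z_*,0)$ from Step 2, its eigenvalues are $0$ (repeated $\dim S$ times), $-\frac12$, and those of $H/2$. At most $d$ of them are nonpositive.

We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. It provides a neighborhood of the equilibrium and a $C^1$ disc of dimension at most $d$ that contains every point whose forward orbit stays in that neighborhood. Countably many sets $S$ cover the support, and for each one, countably many such neighborhoods cover the equilibria.

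Map the corresponding discs into $\mathbb R^{d+1}$ by $(a,z,r)\mapsto(a+rz,r)$. Their union $\mathcal Z$ has Lebesgue measure zero. By Step 1, almost every trajectory with $\gamma\lambda(\hat x)<1$ has $(x_s,e^{-s/2})\in\mathcal Z$ for all large $s$. But $x_s$ has a density at every $s$, so by Fubini's theorem the expected time spent in $\mathcal Z$ is zero. ∎

### 4.5 The corrector selects one meaning

*Proof of Theorem 3(c).* Let $a_0$ lie on at least two sheets, one of which is $M_1$. By (A2) there is a vector $e\in T_{a_0}M_1$ with $|N_j(a_0)e|>5$ for every $j\in I\setminus\{1\}$. Let $e_a$ be its projection onto $T_aM_1$. Choose a compact neighborhood $S_0$ of $a_0$ in $S$ on which $|N_j(a)e_a|\ge5$ for these $j$. Countably many such sets cover all crossings, so it suffices to show $\Pr(\hat x\in S_0)=0$.

**Claim.** *For each $R$ there is $\eta>0$ such that, from any state with $s$ sufficiently large and $\operatorname{dist}(x,S_0)<Rr$, the probability that $\hat x\notin S_0$ is at least $\eta$.*

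The claim implies the result. On $\{\hat x\in S_0\}$, Lemma 5 shows that for some integer $R$ the path visits such states at arbitrarily large rational times. At those times the conditional probability of $\{\hat x\in S_0\}$ is at most $1-\eta$. By Lévy's zero-one law, it tends to $1$ almost surely on that event.

To prove the claim, we first move out along $M_1$. Pick $a\in S_0$ with $|x-a|<Rr$, and let $B\ge2$ be a constant chosen below. The process $z=(x-a)/r$ has noise $\sqrt K\,dW$. By (6), its drift is bounded on bounded sets, uniformly in $a$ and in large $s$. By Girsanov's theorem, one time unit later we have $|z-Be_a|\le1$ with probability at least some $2\eta>0$. Call the resulting state $x_2$ and its noise scale $r_2$. For large $s$,
$$\delta_1(x_2)\le2r_2,\qquad \delta_j(x_2)\ge4Br_2\quad(j\in I\setminus\{1\}).$$

Next we show that the path is likely to stay there. Let $\tau$ be the exit time from the ball of radius $Br_2$ around $x_2$. In this ball $\delta_1\le\frac23\delta_j$, so term $j\ne1$ of (5) has relative weight at most $Ce^{-\delta_j^2/4r^2}$. Differentiating (5) and using $|\nabla\delta_j^2|=2\delta_j$ gives
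$$g=-\frac{\nabla\delta_1^2}{2r}+O(1),$$
with a constant independent of $B$. By Itô's formula, before time $\tau$ the process $Y=\delta_1^2/r^2$ has drift
$$(1-G)Y+O(1+\sqrt Y)\le C-\tfrac12(G-1)Y .$$
It starts from a value at most $4$, so $\mathbb E[Y_s;\,s<\tau]\le C$, and hence $\mathbb E[|g|;\,s<\tau]\le C$. Integrating (4) and applying Doob's inequality to the noise gives
$$\mathbb E\sup_{s\le\tau}|x_s-x_2|\le Cr_2 .$$
Thus $\Pr(\tau<\infty)\le C/B$, and we choose $B$ to make this at most $\frac12$. If $\tau=\infty$, the limit is at positive distance from every sheet other than $M_1$. This proves the claim. ∎

## 5 Discussion and Related Works

### 5.1 Related works

**What CFG samples.** Wu et al. (2024) and Chidambaram et al. (2024) analyze Gaussian and one-dimensional mixtures. The latter show that strong guidance pushes samples toward the boundary of the class. Pfrommer et al. (2026) solve a mixture model with a shared covariance and find that mode collapse in it is bounded. Azangulov et al. (2025) and Cao et al. (2026) give conditions under which guided samples reach the conditional support. Theorem 3 shows that samples can all reach the support while a positive fraction land on a subset of conditional probability zero. To our knowledge, this effect and its threshold are new.

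**Trapping.** The closest mathematical result we know is arXiv:2612.47173. There, composing two conditions on a two-point dataset makes the midpoint attracting above a critical weight. That mechanism uses a signed combination of three fields, and its samples leave the support. Ours occurs for ordinary CFG with one condition, inside the support. Ashiq et al. (2026) study unguided DDIM getting stuck between modes and the role of DDPM's noise in preventing this. In their setting, both samplers have zero hallucination rate when the scores are exact.

**Ambiguous prompts.** Rassin et al. (2022) documented the duplication of homonyms, and White and Cotterell (2022) attribute it to superposition in the text encoder. Alesiani et al. (2026) observe that a baseline with constant mixing weights turns disjunctions into conjunctions as guidance grows. Our results show that the exact score of the disjunction does not remove the problem.

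**Ideas we borrow.** It is known that crossing components of a Gaussian mixture can create an extra mode (Carreira-Perpiñán and Williams, 2003). That observation explains Theorem 2(c): powering raises the mode by a factor $2^\gamma$, which must offset a relative volume of order $\sigma$. It does not predict the much smaller thresholds of the samplers. Our rescaling follows the similarity variables of Giga and Kohn (1985). Step 1 of Section 4.4 is the standard Łojasiewicz argument, and Step 3 adapts the saddle-avoidance argument of Lee et al. (2016).

### 5.2 Open questions and limitations

Bradley and Nakkiran ask why the two variants of CFG look alike in practice although they differ in theory. Our example exhibits both facts. The variants differ qualitatively for sharp meanings, but at a tolerance $\sigma$ the corrector only postpones duplication to a guidance scale of order $\log\log(1/\sigma)$.

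Theorem 3 does not cover the equality case $\gamma\lambda=1$, which we settled only in the Gaussian example. It also assumes sheets of equal dimension. Theorem 2 is proved only for two orthogonal meanings. Finally, we have run no experiments, and we do not know how much of the duplication in trained models is due to guidance. The theory suggests a test: duplication should start at lower guidance for meanings that are evenly balanced and unrelated.

## 6 Conclusion

Guidance can change how many meanings of a prompt appear in a sample. Above the scale $1/\lambda$, deterministic CFG places positive mass on crossings that the conditional distribution never visits. A Langevin corrector restores a single meaning in the zero-noise limit, but in our example this takes a noise level that is doubly exponentially small in the guidance scale.

## Appendix A: Proof of Theorem 2

Take the sharp example at time $t=1/\Lambda$ and divide $x$ by $\sqrt{1+t}$. This gives exactly the pair of distributions with tolerance $\sigma$. The samplers commute with time shifts and rescaling. So the output with tolerance $\sigma$ is $y=z/\sqrt\Lambda$ from (2) or (3), evaluated at time
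$$u=\ell:=2\log(1/\sigma).$$

### A.1 DDIM

If $\nu=1$, one coordinate of $y$ has a nonzero limit, so $\mathsf{AND}$ fails for small $\sigma$. If $\nu=2$, Lemma 5 gives $|y(\ell)|=O(\sigma\sqrt\ell)$ almost surely, so $\mathsf{AND}$ holds for small $\sigma$. Bounded convergence and Theorem 1 give (a).

### A.2 DDPM

Let $L(z)=\log\big(\frac12e^{-z_1^2/2}+\frac12e^{-z_2^2/2}\big)$. The generator of (3) is
$$\mathcal L=\tfrac12\Delta+(z/2+\gamma\nabla L)\cdot\nabla .$$

**Strong guidance traps the sample.** We have $z\cdot\nabla L=-\sum_j\pi_jz_j^2$ and $\Delta L=-1+\sum_j\pi_jz_j^2-|\nabla L|^2$. Hence
$$2\mathcal LL=(2\gamma-1)|\nabla L|^2-1.$$
Choose $\eta\in(0,1)$ with $(1-\eta)^2(1+\epsilon)>1$, and put $\kappa=(1-\eta)(2\gamma-1)$. Then
$$\mathcal Le^{-\kappa L}=\frac\kappa2e^{-\kappa L}\big(1-\eta(2\gamma-1)|\nabla L|^2\big).$$

On $\Omega=\{L\ge-(1-\eta)\log2\}$, each $e^{-z_j^2/2}$ is at least $2^\eta-1$. So $\Omega$ is compact, and $|\nabla L|\ge|z|/C$ on it. Within $\Omega$, the right side above is therefore positive only where $|z|^2\le C/\gamma$. There $-\kappa L\le\kappa|z|^2/2\le C$. Thus $\mathcal Le^{-\kappa L}\le C\gamma$ on $\Omega$, and Dynkin's formula gives
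$$\Pr(z\text{ leaves }\Omega\text{ by time }\ell)\le(1+C\gamma\ell)\,2^{-(1-\eta)^2(2\gamma-1)} .$$
In the upper regime $\ell\le2\cdot2^{(2\gamma-1)/(1+\epsilon)}$, so this tends to $0$. If $z$ stays in $\Omega$, then $|y|=O(\sigma)$ and $\mathsf{AND}$ holds.

**Weak guidance releases it.** Consider the log-odds $\xi=(z_1^2-z_2^2)/2$ between the meanings. Its quadratic variation has rate $|z|^2\ge2|\xi|$. Its drift is
$$|z|^2b(\xi)+(\gamma-1)z_2^2\ \ge\ |z|^2b(\xi),\qquad b(\xi)=\frac12-\frac{\gamma}{1+e^\xi}.$$
We use this bound for $\xi\ge0$, and exchange the coordinates for $\xi\le0$.

Let $\psi$ be the even $C^2$ function with $\psi(0)=\psi'(0)=0$ and $\frac12\psi''+b\psi'=1$ on $[0,\infty)$. Since $\int_0^\infty(1+e^\xi)^{-1}d\xi=\log2$,
$$0\le\psi'(\xi)=2\int_0^\xi\exp\Big(-2\int_q^\xi b\Big)dq\le2\cdot4^\gamma\qquad(\xi\ge0).$$
We have $\mathcal L\psi(\xi)\ge|z|^2$, and also
$$\mathcal L\big(-e^{-|z|^2/2}\big)=e^{-|z|^2/2}\Big(1-\gamma\sum_j\pi_jz_j^2\Big)\ge1-2\gamma|z|^2 .$$
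So $\mathcal L\big(2\gamma\psi(\xi)-e^{-|z|^2/2}\big)\ge1$. The first time $\tau$ at which $|\xi|=R$ therefore satisfies
$$\mathbb E\tau\le1+4\gamma4^\gamma R.$$

Put $R_0=16\gamma$ and $R=R_0\ell^{\epsilon/2}$. For $\xi\ge R_0$ we have $b(\xi)-1/\xi\ge\frac38$, and so
$$\mathcal L(1/\xi)\le-|z|^2\xi^{-2}\big(b(\xi)-1/\xi\big)\le-\frac3{4\xi}.$$
Thus $e^{3(u-\tau)/4}/|\xi_u|$, stopped when $|\xi|$ returns to $R_0$, is a supermartingale for $u\ge\tau$. It starts at $1/R$.

On $\mathsf{AND}$ we have $|\xi_\ell|\le e^{\ell/2}$. If also $\tau\le\ell/4$, the supermartingale is at least $1/R_0$ at time $\ell$, whether or not it was stopped. Therefore
$$\Pr(\mathsf{AND})\le\frac{4(1+4\gamma4^\gamma R)}{\ell}+\frac{R_0}{R}.$$
In the lower regime $4^\gamma\le2\ell^{1-\epsilon}$, so this is $O(\gamma^2\ell^{-\epsilon/2})\to0$. This proves (b).

### A.3 The gamma-powered distribution

Let $h_j=e^{-\Lambda x_j^2/2}$. For an event $B$, let $Z(B)=\mathbb E[(h_1+h_2)^\gamma;B]$ under $\mathcal N(0,I_2)$, so that $p_{0,\gamma}(B)=Z(B)/Z(\mathbb R^2)$. Note that $\mathbb Eh_j=\sigma$. From $h_1+h_2\ge\max(h_1,2\sqrt{h_1h_2})$ we get
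$$Z(\mathbb R^2)\ge\max\big(\sigma/\sqrt\gamma,\ 2^\gamma\sigma^2/\gamma\big).$$

For fixed $\theta\in(0,1)$, let $B_\theta=\{\max_j|x_j|\le\sigma^\theta\}$ and $\rho=\exp(-\Lambda\sigma^{2\theta}/2)$. The number $\rho$ decays faster than every power of $\sigma$. If $|x_2|>\sigma^\theta$, then
$$(h_1+h_2)^\gamma\le(1+\rho)^\gamma(h_1+\rho),$$
and symmetrically if $|x_1|>\sigma^\theta$.

In the upper regime take $\theta=\frac12$. Then $Z(\mathsf{AND}^c)\le4\sigma(1+\rho)^\gamma$ for small $\sigma$. Since $1/\sigma\le2^{\gamma/(1+\epsilon)}$,
$$p_{0,\gamma}(\mathsf{AND}^c)\le\frac{4\gamma}{\sigma}\Big(\frac{1+\rho}{2}\Big)^\gamma\to0 .$$

In the lower regime take $\theta=1-\epsilon/4$. Then
$$Z(\mathsf{AND})\le Z(B_\theta)+Z(\mathsf{AND}\setminus B_\theta)\le2^\gamma\sigma^{2\theta}+4\sigma^{3/2}(1+\rho)^\gamma=O(\sigma^{1+\epsilon/2}).$$
This is $o(\sigma/\sqrt\gamma)$, which proves (c). ∎

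## Appendix B: Proofs of the Lemmas

### B.1 Proof of Lemma 4

We use Laplace's method. Fix $j\in I$. For $x$ near $a_0$, the function $y\mapsto|x-y|^2$ has a unique, nondegenerate minimum on $M_j$. By the Morse lemma with parameters, it equals $\delta_j(x)^2+|q|^2$ in local coordinates $q$ that depend smoothly on $x$, and $\delta_j^2$ is smooth.

Insert a cutoff equal to $1$ near $q=0$, and rescale $q$ by $r$. The localized contribution of $M_j$ to $p_t(x|c)$ becomes
$$(2\pi r^2)^{-k/2}e^{-\delta_j(x)^2/2r^2}\;\mathbb E\,F_j(x,r\chi),\qquad\chi\sim\mathcal N(0,I_{d-k}).$$
Here $F_j$ is smooth and compactly supported in its second argument, and $F_j(x,0)>0$. For $x\in M_j$ the coordinates are isometric at $q=0$, so $F_j(x,0)=f_j(x)$.

The rest of $M_j$, and the sheets outside $I$, lie at squared distance exceeding $\delta_j(x)^2$ by a fixed positive amount. Their contributions can be absorbed into the $A_j$ as terms that vanish to infinite order at $r=0$. This proves (5). The same argument with $k=0$ applies to $p_0$ and gives the claim about $v$.

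Differentiating (5) gives
$$g=\sum_{j\in I}\pi_j\Big(-\frac{\nabla\delta_j^2}{2r}+r\nabla\log A_j\Big),\qquad\pi_j\propto A_je^{-\delta_j^2/2r^2}.$$
At $a\in S$, the function $\delta_j^2$ and its gradient vanish, and its Hessian is $2N_j(a)$. By Taylor's theorem, the following quantities at $x=a+rz$ are smooth in $(a,z,r)$ and satisfy
$$\frac{\delta_j^2}{r^2}=|N_jz|^2+O(r|z|^3),\qquad\frac{\nabla\delta_j^2}{2r}=N_jz+O(r|z|^2),$$
$$\log A_j=\log f_j(a)+O\big(r(1+|z|)\big).$$
The softmax map is smooth and Lipschitz, so $g$ is smooth and (6) follows. ∎

### B.2 Proof of Lemma 5

Let $X_0\sim p_0(\cdot|c)$, and let $X_t$ be its noisy version. Define
$$V=\frac1t\operatorname{tr}\operatorname{Cov}(X_0\mid X_t=x),\qquad D=\frac1t\,\mathbb E\big[|X_0-x|^2\mid X_t=x\big].$$
Differentiating the Gaussian convolution gives
$$D=|g|^2+V,\qquad t\,\Delta\log p_t(x|c)=V-d,\qquad t\,\partial_t\log p_t(x|c)=\tfrac12(D-d). \tag{8}$$
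We will show that $D$ has bounded time averages along almost every path.

**The flow exists and paths are bounded.** Jensen's inequality gives $e^{D/2}\le1/\mathbb Ee^{-|X_0-x|^2/2t}$. So for $t$ bounded away from $0$, the conditional score grows at most linearly in $x$. The same holds for the unconditional score. Since the noise is additive, for each Brownian path (4) defines a flow of diffeomorphisms of $\mathbb R^d$.

Let $\varphi\ge1$ be smooth, radial and nondecreasing, constant on the ball in (A3), and equal to $|x|^2$ for large $|x|$. By (A3), the drift of $\varphi(x_s)$ is at most $Cr^2\varphi(x_s)$. Thus $\varphi(x_s)\exp(-C\int^sr^2)$ is a nonnegative supermartingale. Since $\int r^2ds<\infty$, almost every path is bounded. From now on, constants may depend on the path.

**Volume controls $V$.** Fix the Brownian path. By (8), the Jacobian determinant of the flow satisfies
$$\log J_s=\int^s\Big(\frac G2(V-d)+r^2\operatorname{div}v\Big).$$
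Consider the initial points whose trajectories remain in a given ball. The integral of $J_s$ over these points is at most the volume of the ball. Hence $\sum_se^{-s}J_s<\infty$ for almost all of them, where the sum runs over integer times. The initial state has a density and is independent of the Brownian path. Since $V\ge0$, we conclude that almost surely
$$\int^sV=O(s).$$

**Likelihood controls $g$.** Let $\Psi=\log\big((2\pi t)^{k/2}p_t(x|c)\big)$. By (5) and compactness, $\Psi$ is bounded above on bounded sets, uniformly in $t\le T$. Itô's formula and (8) give
$$d\Psi=\tfrac12\big[(G-1)|g|^2+(K-1)(V-d)-k+2r\,v\cdot g\big]ds+\sqrt K\,g\cdot dW .$$
Almost surely the stochastic integral is $o\big(\int^s|g|^2\big)+O(1)$. Also $|2r\,v\cdot g|\le\frac12(G-1)|g|^2+C$. Since $G>1$ and $\int^sV=O(s)$, the upper bound on $\Psi$ forces
$$\int^s|g|^2=O(s).$$

**Convergence.** It follows that $\int r|g|\,ds<\infty$. The noise integral in (4) also converges, so $x_s$ has a limit $\hat x$. We have $\operatorname{dist}(x_s,\bigcup_jM_j)^2\le r^2D$ and $\liminf D<\infty$, so $\hat x\in\bigcup_jM_j$.

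Finally, integrate (4) from $s$ to $\infty$ and apply the Cauchy–Schwarz inequality:
$$|z_s|^2\le C\int_s^\infty e^{-(s'-s)/2}\big(1+|g_{s'}|^2\big)\,ds'+C|\Xi_s|^2,\qquad\Xi_s=\int_s^\infty e^{-(s'-s)/2}dW_{s'} .$$
Since $\int^s|g|^2=O(s)$, the first term is $O(s)$, and so is its integral up to time $s$. The process $\Xi$ is a stationary Ornstein–Uhlenbeck process, so the same two bounds hold almost surely for $|\Xi_s|^2$. Therefore $|z_s|^2=O(s)$ and $\int^s|z|^2=O(s)$. The second bound gives $\liminf|z_s|<\infty$. ∎
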